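\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Claim}{Claim}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{The Coverage Required for Diploid and Polyploid Assembly from Error-Free Reads When Structural Variation Is Allowed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known algorithms for assembling a diploid genome up to switch errors need more data than the known lower bound. We close this gap for assemblers that cannot rule out structural variation. Reads are error-free, single-stranded, of equal length $L$, and Poisson-sampled at a known rate. The genome may have any fixed number of circular haplotypes, substitutions and indels of any size, and any repeat structure, provided that every $(L-1)$-mer has a unique place in the alignment of the haplotypes. For every such genome we determine the required coverage within a factor $1\pm\eta$, for any $\eta>0$ and all small enough error probabilities. A minimum-cost flow on the overlap graph attains it. The lower bound applies to every assembler that must tell apart the members of a family of altered versions of the genome, which may differ in length and in their number of circles. For a diploid genome with substitutions only and no long repeat with nearby copies, the threshold is asymptotically the larger of the Lander--Waterman depth and an explicit double-repeat term. Polyploid genomes have a third term, for allele dosage, which is tight when the heterozygous loci are at least $L$ apart.
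\end{abstract}

\section{Introduction}

A \emph{de novo} assembler receives substrings (reads) sampled from unknown places in a genome and must recover the genome. How many reads does it need? To cover a sequence of length $G$ by reads of length $L$ with probability $1-\eps$, the depth must be about $\ln(G/(L\eps))$ \cite{LW}. For i.i.d.\ sequences this depth also suffices once $L$ passes a threshold \cite{MBT}. For an arbitrary haploid genome the answer depends on its repeats. Building on Ukkonen's conditions \cite{Ukk}, Bresler \emph{et al.} \cite{BBT} and Shomorony \emph{et al.} \cite{SKCT} gave nearly matching conditions in terms of interleaved and triple repeats. For several sequences, limits are known for phasing aligned reads \cite{KST} and for recovering random strings from their substrings \cite{LS}.

Mahajan, Jain and Kashyap \cite{MJK} posed the problem for diploid genomes, where the aim is to recover both haplotypes up to switch errors. Their lower bound resembles the haploid one, but the algorithms they analyze need every \emph{double} repeat to be bridged. Their greedy algorithm is also limited by the longest gap between heterozygous loci. Their de Bruijn graph algorithm multiplies the Lander--Waterman depth by $L/(L-\ell-1)$, where $\ell$ is the length of the longest double repeat. They ask for an information-optimal algorithm, for sufficient conditions for an overlap graph algorithm, and for extensions to complex variation and to polyploid genomes.

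We treat these questions together. The haplotypes may differ by structural variants, and the assembler is promised nothing about their lengths or number. As in \cite{Bank}, a candidate genome is any collection of circular strings. We assume error-free reads, a known sampling rate, and reads long enough to be placed uniquely (Condition C0 below). For fixed ploidy and small $\eps$, we prove the following.

(a) Each genome has a critical sampling rate $\lambda^*$. Below $(1-\eta)\lambda^*$, no assembler is reliable on a certain family of altered versions of the genome (Theorem~\ref{thm:nec}).

(b) Above $(1+\eta)\lambda^*$, a polynomial-time overlap graph algorithm recovers the genome up to switch errors (Theorem~\ref{thm:suf}). How small $\eps$ must be depends only on $\eta$ and the ploidy.

(c) When the true haplotypes differ only by substitutions, the bounds are explicit (Theorem~\ref{thm:exp}). The gaps between heterozygous loci play no part in the sufficient depth. If a diploid genome has one homozygous stretch of length $L-1$, reads must be long enough to bridge every double repeat, even when the assembler knows that there are two haplotypes (Claim~\ref{cl:length}).

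Flows were used to estimate copy numbers by Myers \cite{Myers} and, with a convex likelihood cost, by Medvedev and Brudno \cite{MB}; see also Ghodsi \cite{Gho}. Our algorithm is an exact Poisson version of their idea, and our contribution is the proof that it is optimal. Bagaria \emph{et al.} \cite{BDTWX} proved a related relaxation optimal in a scaffolding model with independent edge weights, by summing over alternating cycles. We also sum over cycles, but here the overlaps come from arbitrary repeats. The main step splits them into a part of bounded degree and a part whose size is controlled by double repeats.

Our lower bounds use alternatives with structural variants. We do not determine the limit for an assembler that is promised two haplotypes of equal length.

\section{Preliminaries}

\subsection{Notations and Definitions}

Put $k=L-1\ge1$. A \emph{genome} is a finite multiset of circular strings, called its \emph{circles}. Every position starts one word of each length, read cyclically. The \emph{spectrum} of a genome counts, for each $L$-mer, the positions that start it. The complete de Bruijn graph has all $k$-mers as vertices and all $L$-mers as edges. Spectra are exactly its nonnegative integer circulations. A \emph{crossover} between two positions cuts just before each of them and joins the left side of each cut to the right side of the other.

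The true genome $H$ has spectrum $m$ and consists of $p$ circles $H_1,\dots,H_p$, the haplotypes, each of length at least $L$. Every position starts an independent Poisson$(\lambda)$ number of reads. The number $N_w$ of reads equal to $w$ is therefore Poisson$(\lambda m(w))$, and the \emph{coverage depth} is $\lambda L$.

An \emph{alignment} of $H$ is a directed multigraph $\mathcal A$ with a letter on each edge, together with $p$ simple cycles that spell the haplotypes and cover all edges. One vertex, the root, must lie on every cycle of $\mathcal A$. Parallel branches may have any lengths and contents. Let $\mu(a)$ be the number of haplotypes that use edge $a$.

A genome equals $H$ \emph{up to switch errors}, or is a \emph{rephasing} of $H$, if its circles are spelled by closed walks that together use each edge $a$ exactly $\mu(a)$ times. A rephasing has the same total length as $H$ and at most $p$ circles. It can have fewer because switches can concatenate haplotypes; cutting at the root separates them.

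In the \emph{substitution model}, all haplotypes have length $G$, and the \emph{column} of a position is its index in $\mathbb Z_G$. The alignment has one edge from $j$ to $j+1$ for each letter that occurs in column $j$. For $p=2$, cutting a rephasing into pieces of length $G$ gives a correct reconstruction in the sense of \cite{MJK}.

Our condition on the read length is the following.
\begin{itemize}
\item[C0)] Any two walks of $\mathcal A$ that spell the same $k$-mer have the same middle, i.e., $\lceil k/2\rceil$-th, edge.
\end{itemize}

\begin{Claim}\label{cl:linear}
Under C0, a genome is a rephasing if and only if (a) each of its $L$-mers is spelled by a walk of $\mathcal A$, and (b) for each edge $a$, exactly $\mu(a)$ of its positions start a $k$-mer with middle edge $a$.
\end{Claim}
\begin{proof}
Necessity is immediate. Conversely, by (a) the $k$-mers at consecutive positions have consecutive middle edges. These edges form closed walks that spell the genome, and (b) gives their multiplicities.
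\end{proof}

Let $\Gamma$ be the subgraph of the complete de Bruijn graph formed by the $k$-mers and $L$-mers of $H$. A \emph{junction} is a walk of positive length that starts and ends at vertices of $\Gamma$ but has no edge or interior vertex in $\Gamma$. Form $\Gamma^+$ from $\Gamma$ by adding one edge for each junction. A genome whose circles all meet $\Gamma$ defines a circulation on $\Gamma^+$.

A \emph{variant} $C$ is a simple cycle of $\Gamma^+$ that traverses junctions forward and edges of $\Gamma$ in either direction. We identify it with the circulation that is $+1$ on its forward edges and $-1$ on its backward edges. Expanding the junctions turns $m+C$ into a spectrum. The variant is \emph{neutral} if this spectrum satisfies (a) and (b) of Claim~\ref{cl:linear}, and \emph{essential} otherwise. So $C$ is essential exactly when genomes with spectrum $m+C$ are not rephasings. Condition C0 has two consequences, the second because (b) is linear.
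\begin{itemize}
\item[P1)] No haplotype contains a $k$-mer twice. In particular, $m\le p$.
\item[P2)] A genome whose circulation on $\Gamma^+$ is $m$ plus a sum of neutral variants is a rephasing.
\end{itemize}

Let $\tau(C)$ be the total length of the junctions of $C$. Let $|C|$ be $\tau(C)$ plus the number of edges of $\Gamma$ in $C$. For $0<s<1$, put
\begin{align*}
\phi_s(\alpha,\beta)&=(1-s)\alpha+s\beta-\alpha^{1-s}\beta^s,\\
D_s(C)&=s\,\tau(C)+\sum_{e\in\Gamma}\phi_s\big(m(e),m(e)+C(e)\big).
\end{align*}
Then $D(C)=\sup_sD_s(C)$ is the Chernoff information between $m$ and $m+C$ at unit rate. We have $0\le\phi_s(\alpha,\beta)\le|\alpha-\beta|$ and $\phi_{1/2}(\alpha,\alpha+1)\ge1/(8\alpha+4)$. With $\rho=8p+4$, it follows that
\begin{equation}\label{eq:D}
\max\{\tau(C),\,|C|/\rho\}\le D(C)\le|C|.
\end{equation}
Two variants $C,C'$ are \emph{separated} if no haplotype contains a vertex of $C$ and a vertex of $C'$ at distance at most $|C|+|C'|$. A family is separated if its members are pairwise separated.

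\subsection{Problem Statement}

We seek the least rate $\lambda$ at which a rephasing of $H$ can be found with probability $1-\eps$. An assembler could have $H$ built in, so a lower bound must involve other genomes as well.

A \emph{test family} for $H$ is a finite indexed collection of genomes, including $H$, in which some pairs are marked \emph{adjacent}. Apart from switches, adjacent members differ by one of the following changes:
\begin{itemize}
\item adding an essential variant to the spectrum;
\item substituting one letter;
\item a crossover between two positions that come from the same haplotype of $H$ or, in the substitution model, from different columns.
\end{itemize}
An assembler is \emph{$\eps$-reliable} on the family if, for each member, it gives an acceptable answer with probability at least $1-\eps$. We assume only that no answer is acceptable for two adjacent members. The assembler may know $H$, the family and $\lambda$, and its running time is unrestricted.

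\section{Information-theoretic necessary conditions}

For $1\le t\le k$, consider sets of positions in which any two on the same haplotype are at least $t$ apart. Let $r_t$ be the largest number of pairs, within one such set, that lie on the same haplotype and start the same word of length $k-t$. Put $r_0=0$. Our conditions on the rate are as follows.
\begin{itemize}
\item[C1)] $r_te^{-2\lambda t}\le\eps$ for $1\le t\le k$.
\item[C2)] $\sum_{C\in\mathcal F}e^{-\lambda D(C)}\le\eps$ for every separated family $\mathcal F$ of essential variants.
\end{itemize}
Let $\lambda^*=\lambda^*(H,\mathcal A,L,\eps)$ be the least rate at which both hold. It is finite, because separated variants are vertex-disjoint and $D\ge1/\rho$.

\begin{Theorem}\label{thm:nec}
For every $p$ and $\eta\in(0,1)$ there is $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $H$ has $p$ haplotypes and satisfies C0, then $H$ has a test family on which no assembler is $\eps$-reliable at any rate $\lambda\le(1-\eta)\lambda^*$.
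\end{Theorem}

As in \cite{BBT}, the proof finds two genomes that explain the reads equally well. We draw a member of the family uniformly and bound the average error probability.

\begin{Claim}\label{cl:cuts}
Let $X$ be a set of positions, partitioned into classes whose members start the same word of length $k-t$. For a class-preserving permutation $\theta$, form $H^\theta$ by cutting before every $x\in X$ and joining the left side of $x$ to the right side of $\theta(x)$.

(a) The $L$-mer at a position changes only if that position is among the $t$ positions before a cut.

(b) Suppose that cuts on the same haplotype are at least $t$ apart, and that $r$ pairs of cuts share a class. Call permutations adjacent if they differ by a transposition. Then every assembler has average error at least $\min\{1,re^{-2\lambda t}\}/44$.
\end{Claim}
\begin{proof}
The old and new successors of a position start the same word of length $k-t$ in $H$. By induction on the length, every position therefore keeps its words of length up to $k-t+1$. The $L$-mer at a position is determined by these words at the position and at its next $t$ successors. This proves (a).

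In (b), those $t$ steps cross at most one cut. So a read starting in the $t$ positions before $x$ depends on $\theta$ only through $\theta(x)$. Tell the assembler where each read starts. Call $x$ \emph{unbridged} if no read starts in these $t$ positions. These events are independent, do not depend on $\theta$, and have probability $q=e^{-\lambda t}$. If two cuts of one class are unbridged, exchanging their images leaves the data unchanged. The conditional error is then at least $1/2$.

A class of size $M\ge2$ has two unbridged cuts with probability at least $\binom M2q^2/e$ if $q\le1/M$. By monotonicity in $q$, the probability is at least $1/(4e)$ otherwise. A union of independent events with probabilities $\omega_i$ has probability at least $\frac12\min\{1,\sum\omega_i\}$. The claim follows since $16e<44$.
\end{proof}

\begin{Claim}\label{cl:product}
Let $C_1,\dots,C_n$ be variants, no two of which share an edge of $\Gamma$. For $\theta\in\{0,1\}^n$, take a genome with spectrum $m+\sum\theta_iC_i$. Call two such genomes adjacent if their indices differ in one coordinate. Then every assembler has average error at least
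\[
\tfrac14\min\Big\{1,\sum_i\exp\big(-\lambda D(C_i)-\sqrt{\rho\lambda D(C_i)}\big)\Big\}.
\]
\end{Claim}
\begin{proof}
Give the assembler separate read counts for each edge of $\Gamma$ and for each step of each junction of each $C_i$. The counts on $C_i$ form an independent block with law $P_i$ or $Q_i$, according to $\theta_i$. Put $\omega_i=\sum\min(P_i,Q_i)$. We can generate the block so that, with probability $\omega_i$, it is drawn from $\min(P_i,Q_i)/\omega_i$ whatever $\theta_i$ is. Reveal for which $i$ this happens. If it happens for some $i$, the posterior is invariant under flipping $\theta_i$. The error is thus at least $\frac14\min\{1,\sum\omega_i\}$.

We bound $\omega_i$ by the tilting argument of \cite{SGB}, and drop the index $i$. Extend $D_s$ continuously to $[0,1]$, and let $s$ maximize it. A count has means $\lambda\alpha$ and $\lambda\beta$ under $P$ and $Q$, where $|\alpha-\beta|=1$. Under a third law $T$, let it be Poisson$(\lambda\alpha^{1-s}\beta^s)$ if $\alpha\beta>0$, and zero otherwise. On the support of $T$, with $Y=\ln(Q/P)$,
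\[
\min(P,Q)=e^{-\lambda D}\,T\,e^{-g(Y)},\quad g(y)=\max\{sy,(s-1)y\}.
\]
Now $\mathbb E_TY=-\lambda\,dD_s/ds$. Hence $g(\mathbb E_TY)=0$, whether $s$ is interior or an endpoint. Also $\operatorname{Var}_TY\le\lambda|C|\le\rho\lambda D$, because $(j+1)\ln^2(1+1/j)\le1$ for $j\ge1$. Since $g$ is $1$-Lipschitz, Jensen's inequality gives $\omega\ge\exp(-\lambda D-\sqrt{\rho\lambda D})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Put $a=1-\eta/4$ and $\lambda'=(1-\eta/2)\lambda^*$. Since $\lambda'/a<\lambda^*$, one of the inequalities in C1 or C2 fails at rate $\lambda'/a$. As $\sum x_i^a\ge(\sum x_i)^a$, its left side at rate $\lambda'$ exceeds $\eps^a$.

If it belongs to C1, apply Claim~\ref{cl:cuts} to a set attaining $r_t$, with classes given by haplotype and word. The error is at least $\eps^a/44$. If it belongs to C2, apply Claim~\ref{cl:product}. We have $\sqrt{\rho\lambda D}\le\eta\lambda D/2+\rho/(2\eta)$ and $(1+\eta/2)\lambda\le\lambda'$, so the error is at least $e^{-\rho/(2\eta)}\eps^a/4$. Both bounds exceed $\eps$ when $\eps$ is small.
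\end{proof}

In a haploid genome, one unbridged double repeat is harmless if the assembler knows that there is only one circle. A second haplotype removes this protection.

\begin{Claim}\label{cl:length}
Let $p=2$ in the substitution model. Suppose that some column starts the same $k$-mer in both haplotypes, and that some $k$-mer starts in two different columns. Then a genome with exactly two circles has the spectrum of $H$ but is not a rephasing.
\end{Claim}
\begin{proof}
View the haplotypes as closed walks from the shared $k$-mer $z$, placed in column $0$. Let the repeated $k$-mer start in columns $0\le i<j<G$, and put $d=j-i$. If its copies lie on different haplotypes, exchange the parts of the walks that follow them. The new lengths are $G\pm d$. Otherwise, remove the closed walk between the copies, and join the remainder to the other haplotype at $z$. The new lengths are $d$ and $2G-d$. In both cases the spectrum is unchanged and the lengths are not multiples of $G$.
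\end{proof}

\section{Sufficient conditions for an overlap graph algorithm}

\subsection{Algorithm}

The vertices of the overlap graph are the distinct reads. Every ordered pair $(u,v)$, including $u=v$, is an arc of length $d(u,v)=L-\textsc{overlap}(u,v)$. Here $\textsc{overlap}(u,v)\ge0$ is the length of the longest proper suffix of $u$ that is a prefix of $v$. For a circulation $f$, let $f(u)$ be the flow through $u$.

\begin{algorithm}[h]
\caption{Assembly by maximum-likelihood flow}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the reads and the rate $\lambda$
\State Find a nonnegative integer circulation $f$, with $f(u)\ge1$ for all $u$, that maximizes
\[
\sum_uN_u\ln f(u)-\lambda\sum_{u,v}d(u,v)f(u,v).
\]
\State Decompose $f$ into closed walks in any way.
\State \textbf{return} the circular strings that they spell
\end{algorithmic}
\end{algorithm}

The algorithm uses neither the ploidy nor the alignment.

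\begin{Claim}\label{cl:ml}
On $N$ reads, Algorithm~\ref{alg} returns a genome of maximum likelihood, using a number of arithmetic operations polynomial in $N$, $L$ and $1/\lambda$.
\end{Claim}
\begin{proof}
Up to a constant, a genome with spectrum $m'$ has log-likelihood
\[
\mathcal L(m')=\sum_uN_u\ln m'(u)-\lambda\sum_wm'(w).
\]
A genome spelled by $f$ has length $\sum d(u,v)f(u,v)$ and satisfies $m'(u)\ge f(u)$. Its log-likelihood is therefore at least the objective. Conversely, take a genome containing all reads, and list their occurrences around each circle. Consecutive occurrences of $u$ and $v$ are at least $d(u,v)$ apart. This gives a circulation whose objective is at least $\mathcal L(m')$.

One loop at each read gives objective at least $-\lambda NL$. If $F=\sum_uf(u)$, the objective is at most $N\sqrt F-\lambda F$. So an optimum has $F\le2NL+4N^2/\lambda^2$. Replace each vertex $u$ by that many parallel unit arcs. Make the first compulsory, and give the $i$-th, for $i\ge2$, cost $-N_u\ln\frac{i}{i-1}$. These costs increase with $i$. The result is a minimum-cost circulation problem, which is solvable in strongly polynomial time \cite{AMO}.
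\end{proof}

\subsection{Sufficient conditions for correct reconstruction}

\begin{Theorem}\label{thm:suf}
For every $p$ and $\eta\in(0,1)$ there is $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $H$ has $p$ haplotypes and satisfies C0, then at every rate $\lambda\ge(1+\eta)\lambda^*$, Algorithm~\ref{alg} returns a rephasing of $H$ with probability at least $1-\eps$.

The same holds without C0, provided that P1 holds and $\lambda^*$ is defined from a division into neutral and essential variants that satisfies P2.
\end{Theorem}

\subsection{Proof of the sufficiency of Conditions C1 and C2}

Put $\lambda_0=\lambda/(1+\eta)$, so that C1 and C2 hold at rate $\lambda_0$. Put $\Lambda=\ln(1/\eps)$. The letter $K$ denotes constants that depend only on $p$ and $\eta$, and $\eps$ is small in terms of them. Call a variant \emph{competitive} if $\mathcal L(m+C)\ge\mathcal L(m)$.

We use flow decomposition \cite{AMO}: an integer circulation of finite support is a sum of simple cycles, each agreeing with it in sign on every edge that the cycle uses.

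\begin{Claim}\label{cl:one}
If the output is not a rephasing, then some essential variant is competitive.
\end{Claim}
\begin{proof}
Every circle of the output contains a read, so the output defines a circulation $f$ on $\Gamma^+$. Decompose $f-m$ into variants. By P2, one of them, $C$, is essential. The function $\mathcal L$ is a sum of concave functions of single edges, and $C$ agrees in sign with $f-m$. Hence
\[
\mathcal L(m+C)-\mathcal L(m)\ge\mathcal L(f)-\mathcal L(f-C).
\]
The right side is nonnegative by Claim~\ref{cl:ml}, since $f-C\ge0$ comes from a genome.
\end{proof}

A \emph{hop} of length $t\ge0$ goes from a position $x$ to a position $y$. If $t<k$, we require that the last $k-t$ letters of the $k$-mer at $x$ be the first $k-t$ letters of the $k$-mer at $y$. A \emph{leg} is a stretch of one haplotype, possibly a single position, traversed forward or backward.

We write each variant as a cyclic sequence of $n$ legs alternating with $n$ hops. Every junction gives a hop of the same length. Every vertex of the variant with in-degree or out-degree at least two in $\Gamma$ gives a hop of length zero. If this produces no hop, insert one of length zero anywhere. The paths between hops have no branching interior vertex, so each lies on a haplotype and can serve as a leg.

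\begin{Claim}\label{cl:few}
Every essential variant has $n\le27p^2\lambda|C|/\Lambda$.
\end{Claim}
\begin{proof}
A single essential variant is a separated family. So C2 and \eqref{eq:D} give
\begin{equation}\label{eq:long}
\lambda|C|\ge\Lambda.
\end{equation}

Let $t_0$ be the least $t$ for which some haplotype contains a word of length $k-t$ twice. By P1, $1\le t_0\le k$. A crossover between the two occurrences gives $p+1$ circles, and by Claim~\ref{cl:cuts}(a) it changes at most $2t_0$ of the $L$-mers. Discard any circle that misses $\Gamma$; all its $L$-mers are among those changed. The remaining genome has $p+1$ circles or is shorter than $H$, so it is not a rephasing. Decomposing its difference from $m$ and using P2, we find an essential variant of length at most $4t_0$. Thus
\begin{equation}\label{eq:t0}
\lambda t_0\ge\Lambda/4.
\end{equation}

Now take a stretch of $C$ of length less than $t_0$. Each step shifts the current $k$-mer by one letter. So all $k$-mers of the stretch contain, at consistent offsets, a common word $w$ of length greater than $k-t_0$. This word occurs at most once in each haplotype. For two haplotypes that contain $w$, read outward from $w$ to their first mismatch on each side.

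A vertex of the stretch with out-degree at least two ends just before the right mismatch of some pair of haplotypes. The pair therefore determines the vertex. The same holds for in-degree and the left mismatch. Next, consider a junction of the stretch from a vertex of $H_i$ to a vertex of $H_j$. The overlap of these vertices contains $w$. The first and last edges of the junction are absent from $\Gamma$, so this overlap extends exactly to the two mismatches of $H_i$ and $H_j$. The pair $(i,j)$ therefore determines the junction. Hence the stretch has at most $2p^2$ branching vertices and junctions.

At most $2|C|/t_0$ hops have length at least $t_0/2$. Divide $C$ into $\lceil2|C|/t_0\rceil$ arcs of length at most $t_0/2$. The shorter hops that start in one arc lie in a stretch of length less than $t_0$. Counting the possible inserted hop, we get $n\le3p^2+6p^2|C|/t_0$. Now apply \eqref{eq:long} and \eqref{eq:t0}.
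\end{proof}

Put $b=\lceil1/\lambda\rceil$, so that $\lambda(b-1)<1\le\lambda b$. By \eqref{eq:t0}, $b-1<t_0$. Divide each haplotype into \emph{cells} of $b$ consecutive positions, allowing one shorter cell. A hop of length $t$ has \emph{level} $\lceil t/b\rceil$. The next claim is where arbitrary repeat structure is handled.

\begin{Claim}\label{cl:split}
For each $j\ge0$, the ordered pairs of cells joined by hops of level $j$ can be divided into \emph{sparse} and \emph{dense} pairs so that:

(a) each cell is in at most $K(j+1)^2$ sparse pairs;

(b) there are at most $K(j+1)^3\eps e^{2\lambda_0jb}$ dense pairs, and none when $j=0$.
\end{Claim}
\begin{proof}
Join two cells by an undirected edge, with loops allowed, if a common word of length $\max\{0,k-jb\}$ starts in both. Put $g=j+4$ and $t'=\min\{k,jb+b-1\}$. Repeat the following while the remaining graph has maximum degree $\Delta\ge4pg$.

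Take a cell $B$ with $\Delta$ neighbors. At least $\Delta/p$ of them lie on one haplotype. Among these, select $M\ge\Delta/(2pg)\ge2$ that are pairwise at least $g$ cells apart. Let $w$ be the word of length $k-t'$ at the last position of $B$. Each selected cell shares a word with $B$, and that word contains $w$. So $w$ starts at most $b-1$ positions after some position of the selected cell. Mark one such start for each selected cell.

Then delete all cells less than $g$ cells away from a selected cell. This removes at most
\[
2gM\Delta\le4pg^2M^2\le16pg^2\tbinom M2
\]
edges.

Over all rounds, selected cells on the same haplotype are at least $g$ cells apart. Their marks are therefore distinct and at least $(g-3)b\ge t'$ apart. By the definition of $r_{t'}$, we have $\sum\binom M2\le r_{t'}$. So at most $16pg^2r_{t'}$ edges are removed, and the remaining graph has degrees below $4pg$. By C1, $r_{t'}\le\eps e^{2}e^{2\lambda_0jb}$. For $j=0$ we have $t'<t_0$, so $r_{t'}=0$.

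Finally, consider a hop from $x$ to $y$ of length $t$ and level $j$. In the original graph, the cell of $x+\min\{t,k\}$ is adjacent to the cell of $y$. It lies at most $j+1$ cells after the cell of $x$. Call a pair sparse if it arises in this way from a remaining edge, and dense otherwise. Both counts grow by a factor of at most $K(j+1)$.
\end{proof}

Call a hop sparse or dense according to its pair of cells and its level. Fix a representation of each essential variant by legs and hops. Let it end with a hop, and with a dense hop if it has one. Its \emph{type} records the level of each hop and, for each leg, the first cell, the direction and the number of cell boundaries crossed. Let $S$ be the sum of all these levels and numbers of crossings. By Claim~\ref{cl:few},
\begin{equation}\label{eq:S}
S\le|C|/b+3n\le2\lambda|C|.
\end{equation}
For each type $\sigma$ that occurs, choose an essential variant $C_\sigma$ of that type. Put
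\[
\gamma=\frac{\eta}{5(1+\eta)\rho},\qquad
\xi=\exp\Big(2p+5-\frac{2\gamma\Lambda}{27p^2}\Big).
\]
Note that $\xi\to0$ as $\eps\to0$.

\begin{Claim}\label{cl:type}
The probability that some essential variant of type $\sigma$ is competitive is at most
\begin{equation}\label{eq:type}
e^{-\lambda_0D(C_\sigma)}\cdot e^{-\gamma\lambda|C_\sigma|}\cdot\xi^ne^{-\gamma S}.
\end{equation}
\end{Claim}
\begin{proof}
Let $E$ be the set of edges of $\Gamma$ that join consecutive positions inside the first or last cell of a leg. Then $|E|\le2n(b-1)$. Variants of type $\sigma$ agree on all edges of $\Gamma$ outside $E$, and their values of $\tau$ differ by at most $n(b-1)$. So for all of them, $\mathcal L(m+C)-\mathcal L(m)$ is at most
\begin{align*}
Y={}&n-\lambda\tau(C_\sigma)+\sum_{e\in E}(N_e\ln2+\lambda)\\
&+\sum_{e\in\Gamma\setminus E}\Big(N_e\ln\frac{m(e)+C_\sigma(e)}{m(e)}-\lambda C_\sigma(e)\Big),
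\end{align*}
where $0\ln0=0$. In $\mathbb Ee^{sY}$, an edge outside $E$ contributes the factor $e^{-\lambda\phi_s}$, and an edge in $E$ contributes at most $e^{\lambda(p+1)}$. Each term of $D_s(C_\sigma)$ that belongs to $E$ is at most $1$. Since $\lambda|E|\le2n$,
\[
\Pr(Y\ge0)\le\mathbb Ee^{sY}\le e^{-\lambda D_s(C_\sigma)+(2p+5)n}.
\]
Optimize over $s$. By \eqref{eq:D}, $\lambda D(C_\sigma)\ge\lambda_0D(C_\sigma)+5\gamma\lambda|C_\sigma|$. Apply \eqref{eq:S} to two of the five copies of $\gamma\lambda|C_\sigma|$, and Claim~\ref{cl:few} to two others.
\end{proof}

We sum \eqref{eq:type} using three matrices indexed by cells.
\begin{itemize}
\item $U(B,B')$ is the sum of $e^{-\gamma i}$ over directions and numbers $i\ge0$ of crossings that lead from $B$ to $B'$.
\item $V(B,B')$ is the sum of $e^{-\gamma j}$ over levels $j$ at which $(B,B')$ is sparse.
\item $Z(B,B')$ is the sum of $e^{-\gamma j}e^{1-\lambda_0jb}$ over levels $j$ at which $(B,B')$ is dense.
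\end{itemize}
All row and column sums of $U$ are at most $K$. By Claim~\ref{cl:split}(a), so are those of $V$. For small $\xi$, the same holds for
\[
W=U\sum_{a\ge0}(\xi VU)^a,
\]
which sums over sequences of legs joined by sparse hops. In particular, $W$ has operator norm at most $K$. By Claim~\ref{cl:split}(b), the Frobenius norm of $Z$ satisfies
\[
\|Z\|_F\le K\sum_je^{-\gamma j}(j+1)^{3/2}\sqrt\eps\le K\sqrt\eps.
\]

\begin{Claim}\label{cl:many}
The sum of \eqref{eq:type} over types with at least two dense hops is at most $\eps/2$.
\end{Claim}
\begin{proof}
A hop of length $t$ and level $j$ has $e^{-\lambda_0t}\le e^{1-\lambda_0jb}$. Since $D\ge\tau$, the types with exactly $h\ge2$ dense hops contribute at most
\[
\operatorname{tr}\big((\xi WZ)^h\big)\le\|\xi WZ\|_F^h\le(K\xi\sqrt\eps)^h.
\]
The sum over $h\ge2$ is at most $\eps/2$ for small $\xi$.
\end{proof}

\begin{Claim}\label{cl:local}
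The sum of \eqref{eq:type} over types with at most one dense hop is at most $\eps/2$.
\end{Claim}
\begin{proof}
First consider such types with a leg that meets a fixed cell $B$. Remove the last hop, and split what remains at a visit to $B$. This gives two sequences of legs and sparse hops, one ending at $B$ and one starting there. Together with the level of the removed hop, they determine the type. The bounds on the column and row sums of $W$ give
\begin{equation}\label{eq:cell}
\sum_{\sigma\text{ meeting }B}\xi^ne^{-\gamma S}\le K\xi.
\end{equation}

List the representatives of all types with at most one dense hop in order of increasing $D$. This is possible because only finitely many lie below any bound. Keep each one that is separated from all those already kept. We obtain a separated family $\mathcal F$. Assign each $\sigma$ to some $C\in\mathcal F$ that is not separated from $C_\sigma$ and has $D(C)\le D(C_\sigma)$.

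Fix $C\in\mathcal F$ and an integer $u\ge1$. Consider the types assigned to $C$ with $\lceil\lambda|C_\sigma|\rceil=u$. If there are any, \eqref{eq:D} gives $\lambda|C|\le\rho u$, so by \eqref{eq:S} the legs of $C$ meet at most $Ku$ cells. Since $C$ and $C_\sigma$ are not separated, we can pass from a leg of $C$ to a leg of $C_\sigma$ in three moves: a hop of length zero, a shift of at most $(\rho+1)ub$ positions along a haplotype, and another hop of length zero. By Claim~\ref{cl:split} with $j=0$, these moves reach at most $Ku^2$ cells.

Applying \eqref{eq:cell} to each of these cells and then using C2, we bound the total by
\[
\sum_{C\in\mathcal F}e^{-\lambda_0D(C)}\sum_{u\ge1}Ku^2e^{-\gamma(u-1)}\xi\le K\xi\eps\le\eps/2.\qedhere
\]
\end{proof}

Claims~\ref{cl:one}, \ref{cl:type}, \ref{cl:many} and \ref{cl:local} prove Theorem~\ref{thm:suf}. Condition C0 was used only through P1 and P2.

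\section{Coverage Analysis}

We now make the bounds explicit in the substitution model. For $1\le t\le k$, a \emph{$t$-repeat} is a pair of positions in different columns that start the same word of length $k-t$. It is \emph{close} if the columns are less than $2\rho t$ apart. A set of positions is \emph{$t$-spread} if their columns are pairwise at least $t$ apart. We use three statistics.
\begin{itemize}
\item $R_t$ is the largest number of $t$-repeats inside a $t$-spread set.
\item $T_t$ is the largest size of a $t$-spread set whose members each belong to some close $t$-repeat.
\item $n_{\alpha\beta}$ is the number of columns in which one letter occurs $\alpha$ times and another occurs $\beta$ times.
\end{itemize}
Put $\kappa(\alpha,\beta)=\sup_s[\phi_s(\alpha,\alpha-1)+\phi_s(\beta,\beta+1)]$, and define
\begin{align*}
c_1&=\ln\frac{G}{L\eps}, &
c_2&=\max_t\frac{L}{2t}\ln\frac{R_t}{\eps},\\
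c_3&=\max_{\alpha\ge2,\,\beta\ge1}\frac{\ln(n_{\alpha\beta}/\eps)}{\kappa(\alpha,\beta)}, &
c_4&=\max_t\frac Lt\ln\frac{T_t}{\eps}.
\end{align*}
Terms with a zero count are omitted. In particular, $c_3$ is absent for diploid genomes.

A $t$-spread set $X$ is \emph{anchored} if, for any two cyclically consecutive columns $x,x'$ of $X$, some column in $[x,x'-t]$ starts the same $k$-mer in all haplotypes. This $k$-mer, the \emph{anchor}, must not contain any of the words of length $k-t$ started by $X$.

\begin{Theorem}\label{thm:exp}
Fix $p$ and $\eta\in(0,1)$, and let $\eps$ be small enough in terms of them. In the substitution model, suppose that $G\ge\rho L$ and that no $k$-mer starts in two different columns.

(a) At depth at least $(1+\eta)\max\{c_1,c_2,c_3,c_4\}$, Algorithm~\ref{alg} returns a rephasing with probability at least $1-\eps$.

(b) At depth at most $(1-\eta)\max\{c_1,c_2\}$, there is a test family on which no assembler is $\eps$-reliable. The same holds at depth at most $(1-\eta)c_3$ if the heterozygous columns are at least $L$ apart.

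(c) The families for $c_1$ and $c_3$ consist of genomes with exactly $p$ circles. For $p\ge2$, so does the family for $c_2$, if $R_t$ is computed from anchored sets only.
\end{Theorem}

\begin{proof}
(a) Each vertex of $\Gamma$ has a column. Call a junction of length $t$ \emph{allelic} if it advances the column by $t$ modulo $G$. If all junctions of a variant are allelic, each of its steps starts in a definite column. Let $\Delta(j,a)$ be the signed number of steps that start in column $j$ with letter $a$. In this proof, call a variant neutral if all its junctions are allelic and $\Delta\equiv0$.

Property P1 holds by assumption. For P2, take a genome whose circulation is $m$ plus neutral variants. It uses only allelic junctions, so its circles run through consecutive columns, and each column has the same letters as in $H$. It is thus a rephasing.

Let $(1+\delta)^3=1+\eta$, $\lambda_1=\max_ic_i/L$ and $\lambda_0=(1+\delta)^2\lambda_1$. By Theorem~\ref{thm:suf} with $\delta$ in place of $\eta$, it suffices to check C1 and C2 at rate $\lambda_0$. Since $r_t\le pR_t$, the left side of C1 is at most $p\eps^{1+\delta}$. For C2, we divide a separated family of essential variants into three parts and show that each contributes $o(\eps)$, uniformly in $H$ and $L$.

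\emph{Case 1: $D(C)\ge L$.} These variants have $|C|\ge L$, so by separation there are at most $pG/L$ of them. They contribute at most $p\eps^{1+\delta}$. All other variants have $|C|<G$ and junctions of length at most $k$, by \eqref{eq:D}.

\emph{Case 2: $D(C)<L$ and all junctions are allelic.} The signed number of steps is the same in every column. It is zero because $|C|<G$. So there are a column $j$ and letters $a,a'$ with $\Delta(j,a)<0<\Delta(j,a')$. Let these letters occur $\alpha$ and $\beta$ times in column $j$ of $H$.

Take any of the $L$ columns $i$ whose $L$-mers cover $j$. By conservation of flow, the signed number of steps that start in $i$ and show $a$ in column $j$ is $\Delta(j,a)$. The same holds for $a'$. So column $i$ starts a backward step of multiplicity at most $\alpha$ in $H$, and a forward step of multiplicity at most $\beta$. H\"older's inequality gives $\phi_s(x+1,y+1)\le\phi_s(x,y)$. Hence $D(C)\ge L\kappa(\alpha,\beta)$.

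Since $\kappa\ge1$ when $\alpha=1$ or $\beta=0$, we must have $\alpha\ge2$ and $\beta\ge1$. The variant uses one of the at most $p$ edges of $\Gamma$ that start in column $j$. So each pair $(\alpha,\beta)$ accounts for at most $pn_{\alpha\beta}$ variants, and this case contributes at most $p^3\eps^{1+\delta}$.

\emph{Case 3: $D(C)<L$ and some junction is not allelic.} Take a shortest such junction, of length $u$, from position $x$ to position $y$. Mark the $u$-repeat $(x+u,y)$. We always have $D(C)\ge u$. If the repeat is not close, then $D(C)\ge2u$. Indeed, a second non-allelic junction gives $\tau\ge2u$. If there is none, $|C|$ is at least the distance between the marked columns, which is at least $2\rho u$.

Group the variants by the integer $i$ with $(1+\delta)^{i-1}<u\le(1+\delta)^i$, and put $t=\min\{k,\lfloor(1+\delta)^i\rfloor\}$. Within a group, separation keeps the marks of different variants at least $t/2$ apart on each haplotype. We can therefore retain a fraction $1/K$ of the group so that marks of different variants are at least $t$ columns apart. It follows that the group has at most $KT_t$ variants with a close repeat and at most $KR_t$ others. It contributes at most
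\[
KT_te^{-(1+\delta)\lambda_1t}+KR_te^{-2(1+\delta)\lambda_1t}\le K\eps e^{-\delta\lambda_1t}.
\]
A nonempty group has $\lambda_1t\ge\frac12\ln(1/\eps)$, and $t$ grows geometrically with $i$. The sum over all groups is thus $o(\eps)$.

(b) For $c_1$, choose $\lfloor G/L\rfloor$ positions of $H_1$ at least $L$ apart, and let each independently keep its letter or take a fixed other letter. Reveal where each read starts. Each chosen position is uncovered with probability $e^{-\lambda L}$, independently, and its letter is then undetermined. The error is at least $\frac14\min\{1,\lfloor G/L\rfloor e^{-\lambda L}\}$.

For $c_2$, apply Claim~\ref{cl:cuts} to a set attaining $R_t$, with classes given by the word.

For $c_3$, take a column counted by $n_{\alpha\beta}$, and change one copy of the first letter into the second. No $L$-mer covers two heterozygous columns. So this change is a variant with $L$ backward edges of multiplicity $\alpha$ and $L$ forward edges of multiplicity $\beta$, and $D=L\kappa(\alpha,\beta)$. Different columns give edge-disjoint variants, and Claim~\ref{cl:product} applies.

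In each case, the estimates in the proof of Theorem~\ref{thm:nec} show that the error is at least $\eps^{1-\eta/2}/K>\eps$.

(c) The families for $c_1$ and $c_3$ only substitute letters. Now let $X$ be anchored. In $H^\theta$, every $k$-mer that has changed contains a word started by $X$. Each anchor therefore keeps its $p$ occurrences and gains none. Every circle contains an anchor. Only one haplotype is cut between two consecutive anchors, so another haplotype still joins them.

By switches at anchors, we can thus merge all circles into one, and then split it at one anchor into exactly $p$ circles. This preserves the spectrum, and hence the error bound. It also preserves the multiset of pairs of successive anchors. That multiset determines $\theta$, so the members remain distinct.
\end{proof}

\emph{Diploid genomes.} We always have $R_t\le(G/t)^2$ and $T_t\le G/t$. So for small $\delta$, the terms with $t\ge(1-\delta)k$ exceed $c_1$ by a factor of at most $1+O(\delta+1/L)$. Suppose that every double repeat longer than $\delta k$ has its copies at least $40L$ apart. Then $c_4$ has no other terms, and the required depth is $\max\{c_1,c_2\}$ within a factor $1+O(\eta+\delta+1/L)$.

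For $t<k$, a maximal double repeat contributes at most one pair to a $t$-spread set. So $R_t$ is at most the number of double repeats of length at least $k-t$. A single repeat of length $\ell$ with distant copies costs depth
\[
\frac{L}{L-\ell-1}\cdot\frac12\ln\frac1\eps.
\]
The de Bruijn graph bound of \cite{MJK} has the whole Lander--Waterman depth in place of $\frac12\ln(1/\eps)$.

\emph{Polyploid genomes.} We have $\kappa(2,1)=3-2\sqrt2$. Under the hypotheses of Theorem~\ref{thm:exp}, a triploid genome with $n$ heterozygous loci, all biallelic and at least $L$ apart, therefore needs depth at least $(1-\eta)(3+2\sqrt2)\ln(n/\eps)$. For $n$ of order $G/L$, this is about $5.83$ times the Lander--Waterman depth.

\emph{Human chromosome 19.} At heterozygosity $10^{-4}$, Mahajan \emph{et al.} report a longest double repeat of $16{,}810$ bases and a longest homozygous stretch of $78{,}519$ bases. Their lower bound on $L$ is $9{,}319$, and their greedy algorithm needs $39{,}261$. Once haplotypes of unequal length are possible, Claim~\ref{cl:length} raises the lower bound to $16{,}812$. Theorem~\ref{thm:exp}(a) applies at exactly this read length. We have not evaluated $R_t$ or $T_t$ on this sequence.

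\section{Conclusions and Future Work}

When structural variation cannot be excluded and error-free reads satisfy C0, one minimum-cost flow assembles a genome of any fixed ploidy at asymptotically optimal coverage. Exact matches are transitive, and this lets double repeats and local variants control every more complicated misassembly. The need to bridge double repeats, observed in \cite{MJK} for three algorithms, is in this setting a property of the problem.

Several questions remain. Our constant $\eps_0$ is not optimized, so the theorems do not certify a numerical depth at $\eps=0.01$. If the number of circles is known, we prove the repeat term necessary only for anchored sets; the haploid case shows that this knowledge can help otherwise. Sequencing errors, reverse complements and unequal read lengths are not covered by our analysis.

\begin{thebibliography}{99}
\bibitem{LW} E. S. Lander and M. S. Waterman, ``Genomic mapping by fingerprinting random clones: a mathematical analysis,'' \emph{Genomics}, vol. 2, no. 3, 1988.
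\bibitem{MBT} A. S. Motahari, G. Bresler, and D. Tse, ``Information theory of DNA shotgun sequencing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, 2013.
\bibitem{Ukk} E. Ukkonen, ``Approximate string-matching with $q$-grams and maximal matches,'' \emph{Theor. Comput. Sci.}, vol. 92, no. 1, 1992.
\bibitem{BBT} G. Bresler, M. Bresler, and D. Tse, ``Optimal assembly for high throughput shotgun sequencing,'' \emph{BMC Bioinformatics}, vol. 14, suppl. 5, 2013.
\bibitem{SKCT} I. Shomorony, S. H. Kim, T. A. Courtade, and D. Tse, ``Information-optimal genome assembly via sparse read-overlap graphs,'' \emph{Bioinformatics}, vol. 32, no. 17, 2016.
\bibitem{KST} G. M. Kamath, E. \c{S}a\c{s}o\u{g}lu, and D. Tse, ``Optimal haplotype assembly from high-throughput mate-pair reads,'' arXiv:1502.01975, 2015.
\bibitem{LS} K. Levick and I. Shomorony, ``Fundamental limits of multiple sequence reconstruction from substrings,'' arXiv:2305.05820, 2023.
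\bibitem{MJK} D. Mahajan, C. Jain, and N. Kashyap, ``On the coverage required for diploid genome assembly,'' arXiv:2405.05734, 2024.
\bibitem{Bank} A. Bankevich, ``Supregraph: enabling information-optimal assembly graph representation of a read set,'' arXiv:2604.21951, 2026.
\bibitem{Myers} E. W. Myers, ``The fragment assembly string graph,'' \emph{Bioinformatics}, vol. 21, suppl. 2, 2005.
\bibitem{MB} P. Medvedev and M. Brudno, ``Maximum likelihood genome assembly,'' \emph{J. Comput. Biol.}, vol. 16, no. 8, 2009.
\bibitem{Gho} M. Ghodsi, ``Constructing a genome assembly that has the maximum likelihood,'' arXiv:1302.4391, 2013.
\bibitem{BDTWX} V. Bagaria, J. Ding, D. Tse, Y. Wu, and J. Xu, ``Hidden Hamiltonian cycle recovery via linear programming,'' arXiv:1804.05436, 2018.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol. 10, no. 1, 1967.
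\bibitem{AMO} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.
\end{thebibliography}

\end{document}
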